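# Optimal Kernel Tricks for Rough Signature Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature kernel of two streams of length $L$ can be computed from $O(L^2)$ inner products between their samples, even when the samples lie in an infinite-dimensional feature space. Log-PDE methods avoid this quadratic cost for highly oscillatory streams, but they need coordinates, and their size grows as a power of the dimension. We determine how far the two advantages can be combined. Consider streams of bounded $p$-rough path norm, $p>2$, in a Hilbert space of dimension $d\le\infty$. We prove that the number of inner products that a deterministic algorithm needs to reach accuracy $\varepsilon$ is, up to constant factors,
$$L\,\min\{d,\ L,\ L^{2-4/p}/\varepsilon\}.$$
Hence a deterministic, dimension-free, subquadratic kernel trick exists if and only if $p<4$. The upper bound comes from a sparse discrete counterpart of the log-PDE system, which retains an optimal number of samples. We also show that randomised algorithms can be subquadratic for every $p$, and that their optimal exponent tends to $2$ as $p\to\infty$.

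## 1. Introduction

A kernel method sees its data only through inner products in a feature space. That space may be very large, provided there is a *kernel trick*: a way of evaluating the inner products without writing down the features. For sequential data a standard feature map is the signature $S(x)$, the series of iterated integrals of a path $x$ [14]. The associated *signature kernel* is $\kappa(x,y)=\langle S(x),S(y)\rangle$. It can be computed by dynamic programming after truncation [12], or from the Goursat problem [16]
$$\frac{\partial^2f}{\partial s\,\partial t}=\langle\dot x_s,\dot y_t\rangle f,\qquad f(0,\cdot)=f(\cdot,0)=1. \tag{1.1}$$
Both methods use only inner products between samples. The samples may therefore first be mapped into the reproducing kernel Hilbert space of a static kernel, as is common in applications. The price is of order $L^2$ static kernel evaluations for streams of length $L$. Later solvers improve accuracy and memory [3, 19], but still visit every pair of time steps. Methods that are linear in $L$ use a low-rank approximation of prescribed rank [12], or explicit random features of the static kernel [20].

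Lemercier, Lyons and Salvi [13] reduce the cost by treating an oscillatory stream as a rough path. They replace it by log-signatures of degree $n$ on a coarse partition, and replace (1.1) by a *log-PDE* system. The size of the partition depends on the $p$-rough path norm and the accuracy, but not on $L$. The system has since been recovered from a two-parameter rough differential equation [2], and the storage trade-off between degree and partition size is studied in [8]. However, the coefficients of the log-PDE are coordinates of log-signatures, and there are about $d^n/n$ of them per interval in dimension $d$. The method is thus expensive in high dimension, and it is not available for an infinite-dimensional lift.

It is natural to ask whether a bound on the rough path norm can be exploited using inner products alone. Subsampling does not suffice, because for $p>2$ all of the Lévy area may be generated at the sampling scale.

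In this paper we answer the question completely for deterministic algorithms. In Theorem 4.3 we prove that the optimal number of evaluations for accuracy $\varepsilon$ is
$$N(L,d,\varepsilon)\asymp L\,\min\Big\{d,\ L,\ \frac{L^{2-4/p}}{\varepsilon}\Big\}. \tag{1.2}$$
The constants depend only on $p$ and on the bound for the rough path norm, and there are no logarithmic factors. In infinite dimension and at fixed accuracy, the exponent of $L$ is $\min\{3-4/p,\,2\}$. It tends to $1$ as $p$ approaches the Brownian regularity $2$. It reaches $2$ at $p=4$, and from there on the Goursat solver is optimal in its number of evaluations.

For $p<4$ our method uses $O(L^{3-4/p}/\varepsilon)$ operations in total. It rests on Theorem 4.2, which approximates the entire signature to accuracy $\delta$ using $O(L^{2-4/p}\delta^{-2})$ samples, and shows that no subspace of smaller order of dimension can do so. In Theorem 5.1 we show that the optimal exponent for randomised algorithms lies between $2-4/p$ and $2-1/p$ when $p>4$.

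Several tools come from elsewhere. We thin sums of vectors by greedy balancing [11] and blockwise halving [4], as in kernel thinning [7, 17]. Our discrete Goursat recursion is a product construction for weighted automata [5], related to the recursion of [12]. The final estimator is the two-level case of the combination technique [10]. The deterministic lower bound uses a colouring adversary of the kind known in equivalence class sorting [6]. The randomised algorithm combines Nyström projection [1] with sampling of the residual, in the spirit of [15]. The main new ingredients are a sewing argument for independently thinned signatures (Lemma 3.4) and the rough streams used in the lower bounds.

### 1.1. Outline

Section 2 defines the class of streams and the model of computation. Section 3 constructs a sparse approximation of the signature. Section 4 states the main results, and Section 5 treats randomised algorithms. Section 6 lists open questions. The proofs are in Appendices A–C.

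## 2. Main definitions

Let $H$ be a real Hilbert space of dimension $2\le d\le\infty$, and give $H^{\otimes k}$ the Hilbert–Schmidt inner product. For tensor series $\mathbb A=(a^k)_{k\ge0}$ and $\mathbb B=(b^k)_{k\ge0}$ in $T((H))$, set
$$\langle\mathbb A,\mathbb B\rangle=\sum_k\langle a^k,b^k\rangle,\qquad \|\mathbb A\|_2=\langle\mathbb A,\mathbb A\rangle^{1/2},\qquad \|\mathbb A\|_1=\sum_k\|a^k\|.$$
The norm $\|\cdot\|_1$ is submultiplicative and dominates $\|\cdot\|_2$. We write $\pi_{\le k}$ and $\pi_{\ge k}$ for the projections onto the indicated degrees, and $[u,v]=u\otimes v-v\otimes u$.

### 2.1. Rough streams

A *stream* of length $L$ is a sequence of samples $x_0,\dots,x_L\in H$. We identify it with its piecewise linear interpolation on $[0,L]$, and write $\Delta_i=x_i-x_{i-1}$. Its signature is $S(x)=e^{\Delta_1}\cdots e^{\Delta_L}$. Its signature over $I=[s,t]$ is denoted by $S_I=(1,x_I,x_I^2,x_I^3,\dots)$.

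A *control* is a continuous, nonnegative, superadditive function $\omega_I$ of intervals that vanishes on points.

**Definition 2.1 (Rough streams).** Let $p>2$ and $M>0$. A stream of length $L$ belongs to $\mathcal X_{p,M}(L)$ if there is a control with $\omega_{[0,L]}\le M$ such that
$$\|x_I^k\|\le\omega_I^{k/p}\qquad\text{for all } I\subset[0,L],\quad 1\le k\le\lfloor p\rfloor.$$

Unless stated otherwise, the constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $p$ and $M$.

Lyons' extension theorem [14, Thm. 2.2.1] gives $\|x^k_I\|\le(C_p\omega_I)^{k/p}/(k/p)!$ for all $k\ge1$, with $C_p$ independent of $H$. We use it in the form
$$\sum_{k\ge j}2^k\|x_I^k\|\le C\omega_I^{j/p},\qquad j=0,\dots,4. \tag{2.1}$$

Call a stream *regular* if $L$ is a power of two and $\|\Delta_i\|\le\min\{1,C_0L^{-1/p}\}$ for all $i$, where $C_0=(2+2M^{1/p})^{1/p}$. Every stream in $\mathcal X_{p,M}(L)$ can be made regular. Cut the $i$th step into $\max\{1,\lceil L^{1/p}\|\Delta_i\|\rceil\}$ equal parts. Since $\sum_i\|\Delta_i\|\le M^{1/p}L^{1-1/p}$, this gives at most $(1+M^{1/p})L$ steps. Then append zero steps up to the next power of two. The signature and $M$ are unchanged, and each new sample is a known combination of two old ones. We may therefore assume regularity in all upper bounds.

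### 2.2. Evaluations and diagrams

**Definition 2.2 (Cost of the kernel trick).** An *evaluation* returns the inner product of any two of $x_0,\dots,x_L,y_0,\dots,y_L$. An algorithm knows $p,M,L,d,\varepsilon$, and accesses the streams only through adaptively chosen evaluations. We denote by $N(L,d,\varepsilon)$ the least worst-case number of evaluations of a deterministic algorithm that returns $\kappa(x,y)$ to within $\varepsilon$ for all $x,y\in\mathcal X_{p,M}(L)$.

The controls are not given to the algorithm. When we count *operations*, each evaluation, comparison and exact real arithmetic operation, including real powers, has unit cost.

A *chord* of $x$ is a real multiple of some $x_j-x_i$. An *atom* is a tensor product of at most three chords. The inner product of two atoms costs $O(1)$ operations.

**Definition 2.3 (Diagram).** A *diagram* over $x$ is a finite acyclic directed multigraph with a unique source $o$ and a marked final vertex. Each edge $e$ has a label $\alpha_e+a_e$, where $\alpha_e\in\mathbb R$ and $a_e$ is a chord of $x$. Values at the vertices are defined by
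$$\mathbb A_o=1,\qquad \mathbb A_v=\sum_{e:u\to v}\mathbb A_u\,(\alpha_e+a_e).$$
The *value* of the diagram is the value at its final vertex, and its *size* is its number of edges.

A diagram of size $r$ involves $O(r)$ samples, although its value may have very high degree.

## 3. A sparse Euler method for the signature

In this section $2<p<4$, and $x\in\mathcal X_{p,M}(L)$ is regular. Put $\theta=1-2/p$ and $\gamma=\theta/2+1/4$, so that
$$0<\theta<\gamma<1/2. \tag{3.1}$$

### 3.1. Local expansions

The *dyadic intervals* are those obtained from $[0,L]$ by repeated halving, down to length one. The halves of $I$ are $I_-$ and $I_+$, and $\mathcal D_n(I)$ is the set of dyadic subintervals of $I$ of length $2^{-n}|I|$. Define
$$w_I=\begin{cases}\|x_I\|^p,&|I|=1,\\ \max\{\|x_I\|^p,\ w_{I_-}+w_{I_+}\},&|I|>1,\end{cases}\qquad\qquad \lambda_I=|I|^\theta w_I^{1-\theta}.$$
All these numbers can be computed in $O(L)$ operations. Superadditivity gives $w_I\le\omega_I$, and hence $\lambda_I\le CL^\theta$. The next two lemmas are proved in Appendix A.1.

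**Lemma 3.1.** *There is $\lambda_0>0$, depending only on $p$, such that the following hold for every dyadic interval $I$.*

*(a) We have $\sum_{J\in\mathcal D_n(I)}\lambda_J\le\lambda_I$, and $\lambda_J\le2^{-n\theta}\lambda_I$ for each $J\in\mathcal D_n(I)$.*

*(b) The tensors $x_I^2$ and $x_I^3$ are explicit sums of $O(|I|)$ atoms. The norms of these atoms add up to at most $C\lambda_I$ and $C\lambda_I\omega_I^{1/p}$, respectively.*

*(c) If $\lambda_I\le\lambda_0$, then $\|\pi_{\ge4}S_I\|_1\le C\lambda_I\omega_I^{2/p}$.*

**Lemma 3.2 (Thinning).** *Let $a_1,\dots,a_n$ be vectors in a Hilbert space, let $\Lambda=\sum_i\|a_i\|$, and let $m\ge1$ be real. Using $O(nm)$ inner products and other operations, one can deterministically find a linear combination $z$ of at most $m$ of the $a_i$ such that*
$$\Big\|z-\sum_ia_i\Big\|\le\frac{90\,\Lambda}{\sqrt m}.$$

### 3.2. The global scheme

We thin the second and third levels separately on each sufficiently heavy dyadic interval. The results do not satisfy Chen's identity. We nevertheless multiply them along the dyadic tree, and reset the first three levels after each multiplication.

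> **Algorithm 1 (Sparse Euler method).** The input is a regular stream $x$ and $\eta\in(0,1]$. Put $r_\eta=L^{2\theta}\eta^{-2}$.
>
> 1. For each dyadic $I$ put $\nu_I=\lambda_I/L^\theta$. Define the tolerance $\tau_I=\eta\nu_I^\gamma$ and the budget $m_I=r_\eta\nu_I^{2-2\gamma}$. Thus $\lambda_I=\tau_I\sqrt{m_I}$.
> 2. Call $I$ *active* if $m_I>1$. Call an inactive interval *terminal* if it is $[0,L]$ or a half of an active interval.
> 3. For active $I$ and $k=2,3$, apply Lemma 3.2 with $m=m_I$ to the atoms of $x^k_I$. Let $z$ be the result and $\beta=90\Lambda/\sqrt{m_I}$ its error bound. Set $z_I^k=z$ if $\|z\|\ge2\beta$, and $z_I^k=0$ otherwise. For terminal $I$ set $z_I^2=z_I^3=0$.
> 4. With $\mathbb P_I=1+x_I+z_I^2+z_I^3$, define
> $$\mathbb Z_I=\begin{cases}\mathbb P_I,&I\text{ terminal},\\ \mathbb Z_{I_-}\mathbb Z_{I_+}+\mathbb D_I,&I\text{ active},\end{cases}\qquad \mathbb D_I=\mathbb P_I-\pi_{\le3}(\mathbb P_{I_-}\mathbb P_{I_+}).$$
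> 5. Return a diagram with value $\mathbb Z_{[0,L]}$.

The following three lemmas are proved in Appendix A.2.

**Lemma 3.3 (Size and cost).** *There is $c_0>0$ such that, if $r_\eta\le c_0L$, then Algorithm 1 is well defined. It uses $O(Lr_\eta)$ operations and returns a diagram of size $O(r_\eta)$.*

**Lemma 3.4 (Global error).** *There is $\eta_0>0$ such that, if $\eta\le\eta_0$ and $r_\eta\le c_0L$, then*
$$\|S(x)-\mathbb Z_{[0,L]}\|_1\le C\eta.$$

We also need an ordinary Euler scheme on the full grid. Write $\exp_n(v)=\sum_{k\le n}v^{\otimes k}/k!$.

**Lemma 3.5.** *For each $c>0$ there is $n=n(p,M,c)$ such that $\mathbb F^x=\prod_i\exp_n(\Delta_i)$ satisfies $\|S(x)-\mathbb F^x\|_1\le c/L$. It is the value of a diagram of size $O(n^2L)$.*

*Remark 3.6.* The condition $\gamma<1/2$ makes the budgets summable over the tree, and $\gamma>\theta$ makes the errors summable. The two conditions are compatible exactly when $p<4$.

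## 4. Main result

The inner product of two diagrams solves a discrete Goursat problem. All proofs for this section are in Appendix B.

**Proposition 4.1.** *Consider two diagrams with sources $o,o'$, labels $\alpha_e+a_e$ and $\beta_{e'}+b_{e'}$, and vertex values $\mathbb A_v$ and $\mathbb B_{v'}$. Then $f(v,v')=\langle\mathbb A_v,\mathbb B_{v'}\rangle$ satisfies $f(o,o')=1$ and, at all other pairs,*
$$f(v,v')=\sum_{e:u\to v}\alpha_ef(u,v')+\sum_{e':u'\to v'}\beta_{e'}f(v,u')+\sum_{\substack{e:u\to v\\ e':u'\to v'}}\big(\langle a_e,b_{e'}\rangle-\alpha_e\beta_{e'}\big)f(u,u'). \tag{4.1}$$
*In particular, the inner product of diagrams of sizes $r$ and $r'$ can be computed exactly in $O(rr')$ operations.*

For the diagrams of Algorithm 1, the unknowns in (4.1) include $\langle\mathbb A_u\,a,\mathbb B_{v'}\rangle$, where $u,v'$ are grid points and $a$ is an initial factor of a retained atom. These are the analogues of the adjoint states $\varphi,\psi$ of the log-PDE [13]. Here they are tested against retained atoms, whereas in [13] they are tested against a full basis.

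Our first theorem determines how far a rough stream can be compressed.

**Theorem 4.2 (Optimal compression).** *Let $p>2$, $M>0$ and $L\ge16$.*

*(a) Let $p<4$, $1/L\le\delta\le1$ and $r=\min\{L,L^{2-4/p}\delta^{-2}\}$. Given $x\in\mathcal X_{p,M}(L)$, a deterministic algorithm finds, in $O(Lr)$ operations, a diagram of size $O(r)$ whose value $\mathbb Z^x$ satisfies $\|S(x)-\mathbb Z^x\|_1\le\delta$.*

*(b) There are $c,\delta_0>0$ such that for every $0<\delta\le\delta_0$ some $x\in\mathcal X_{p,M}(L)$ has the following property. If $W\subset H$ is a subspace and $\|S(x)-\mathbb A\|_2\le\delta$ for some $\mathbb A\in T((W))$, then*
$$\dim W\ge c\min\{d,\ L,\ L^{2-4/p}\delta^{-2}\}.$$

To compute the kernel to accuracy $\varepsilon$, it is enough to compress to accuracy $\delta=\sqrt\varepsilon/4$. We then apply (4.1) three times, and return
$$\widehat\kappa=\langle\mathbb Z^x,\mathbb F^y\rangle+\langle\mathbb F^x,\mathbb Z^y\rangle-\langle\mathbb Z^x,\mathbb Z^y\rangle. \tag{4.2}$$

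**Theorem 4.3 (Cost of the kernel trick).** *Let $p>2$ and $M>0$. There are $c,C,\varepsilon_0>0$ such that, for all $L\ge16$, $2\le d\le\infty$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,L\min\Big\{d,L,\frac{L^{2-4/p}}\varepsilon\Big\}\ \le\ N(L,d,\varepsilon)\ \le\ C\,L\min\Big\{d,L,\frac{L^{2-4/p}}\varepsilon\Big\}.$$
*If $p<4$ and $1/L\le\varepsilon\le1$, then (4.2) has error at most $\varepsilon$ and is computed in $O(L^{3-4/p}/\varepsilon)$ operations in total.*

Each term of the minimum corresponds to a method that is optimal in its own regime.

| Smallest term | Evaluations | Method |
|---|---|---|
| $d$ | $Ld$ | Recover coordinates, then use a coordinate method such as [13] |
| $L^{2-4/p}/\varepsilon$ | $L^{3-4/p}/\varepsilon$ | Algorithm 1 with (4.1) and (4.2) |
| $L$ | $L^2$ | Solve (1.1) on the full grid |

*Remark 4.4.* For $d\ge6$, the streams in our lower bounds have controls proportional to $|I|$. Both theorems then hold unchanged for streams of bounded $1/p$-Hölder rough path norm on the unit time interval.

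*Remark 4.5.* For a data set of $n$ streams, each stream need only be compressed once. The matrix $(\langle\mathbb Z^x,\mathbb Z^y\rangle)_{x,y}$ is positive semidefinite and has entrywise error $O(\delta)$. It costs $O(nLr+n^2r^2)$ operations.

## 5. The randomised case

Theorem 4.2(b) holds however the subspace is chosen. A randomised algorithm can still do better on a given pair of streams, because it need not approximate either signature in norm.

Let $d=\infty$. Define $N^{\rm ran}(L,\varepsilon)$ as in Definition 2.2, but allow randomised algorithms that succeed with probability at least $2/3$ on each input. The following theorem is proved in Appendix C.

**Theorem 5.1.** *(a) For $p>2$, $L\ge16$ and $0<\varepsilon\le1$,*
$$N^{\rm ran}(L,\varepsilon)\le C\varepsilon^{-1}L^{2-1/p}\sqrt{\log L}.$$

*(b) Let $p>4$ and $\mu<2-4/p$. There are $\varepsilon_1>0$ and $L_1$, depending on $p,M,\mu$, such that $N^{\rm ran}(L,\varepsilon)\ge L^\mu$ for all $\varepsilon\le\varepsilon_1$ and $L\ge L_1$.*

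Thus for large $p$ randomisation saves a power of $L$ whose exponent has order exactly $1/p$. For $p>4$ it cannot give a kernel trick of linear cost.

## 6. Conclusion and future directions

We have determined, up to constants, the deterministic cost of the signature kernel trick for $p$-rough streams, jointly in the length, the dimension and the accuracy. Rough path compression is compatible with an infinite-dimensional lift precisely when $p<4$.

The bounds are worst-case bounds in exact arithmetic. We have not optimised their dependence on $p$ and $M$, or tested the method numerically. The lower bounds concern access through inner products, so they do not restrict methods that use explicit features of a particular static kernel. The exact randomised exponent remains open, as does the average-case cost for natural stochastic models of oscillatory data.

## Appendix A. Proofs of the error estimates

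### A.1. Local estimates

*Proof of Lemma 3.1.* (a) By construction $\sum_{J\in\mathcal D_n(I)}w_J\le w_I$. The first bound follows from Hölder's inequality. The second follows from $w_J\le w_I$.

(b) Put $a_J=x_{J_-}\otimes x_{J_+}$ if $|J|>1$, and $a_J=\frac12x_J^{\otimes2}$ if $|J|=1$. Chen's identity gives
$$x_I^2=x_{I_-}^2+x_{I_+}^2+a_I,\qquad x_I^3=x_{I_-}^3+x_{I_+}^3+x_{I_-}^2\otimes x_{I_+}+x_{I_-}\otimes x_{I_+}^2.$$
By induction, for $I=[s,t]$ and with sums over dyadic $J\subseteq I$,
$$x_I^2=\sum_Ja_J,\qquad x_I^3=\sum_{J=[u,v]}\big((x_u-x_s)\otimes a_J+a_J\otimes(x_t-x_v)\big)+\frac16\sum_{|J|=1}x_J^{\otimes3}.$$
We have $\|a_J\|\le w_J^{2/p}=|J|^{-\theta}\lambda_J$. Summing over each length and using (a) gives $\sum_J\|a_J\|\le\lambda_I/(1-2^{-\theta})$.

The atoms of degree three therefore have total norm at most $C\lambda_Io_I$, where $o_I$ is the largest distance between two samples in $I$. Since $o_I\le\omega_I^{1/p}$, this proves (b).

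(c) An interval in $I$ with integer endpoints is a union of non-overlapping dyadic intervals, at most two of each length. Since $\|x_J\|\le\lambda_J^{1/2}$, part (a) gives $o_I\le C\lambda_I^{1/2}$. Hence $\|x_I^k\|\le C\lambda_I^{k/2}$ for $k=1,2,3$, with $C$ depending only on $p$.

Put $T_I=\|\pi_{\ge4}S_I\|_1$. If $|I|>1$ and $\lambda_I\le1$, expanding $S_{I_-}S_{I_+}$ gives
$$T_I\le C_1\lambda_I^2+(1+C_1\lambda_I^{1/2})(T_{I_-}+T_{I_+})+T_{I_-}T_{I_+}.$$
Let $g=(1-2^{-\theta})/2$. Choose $K\ge\max\{1,C_1/g\}$, and then $\lambda_0\le1$ with $C_1\lambda_0^{1/2}+K\lambda_0^2\le g$.

We claim that $T_I\le K\lambda_I^2$ whenever $\lambda_I\le\lambda_0$. For $|I|=1$ this is clear, because $S_I=e^{x_I}$ and $\lambda_I=\|x_I\|^2$. For $|I|>1$, part (a) gives $\lambda_{I_-}^2+\lambda_{I_+}^2\le2^{-\theta}\lambda_I^2$. By induction,
$$T_I\le K\lambda_I^2\,\big(g+2^{-\theta}+C_1\lambda_I^{1/2}+K\lambda_I^2\big)\le K\lambda_I^2.$$
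Also $T_I\le C\omega_I^{4/p}$ by (2.1). The geometric mean of the two bounds gives (c). ∎

*Proof of Lemma 3.2.* We may assume $n>m$ and $\Lambda>0$. Discard zero vectors, and cut each remaining $a_i$ into $\lceil n\|a_i\|/\Lambda\rceil$ equal parts. Pad with zeros to obtain a list of length $n_0$, a power of two in $[2n,4n)$. Each entry has norm at most $4\Lambda/n_0$.

Round $j\ge0$ starts from $n_j=2^{-j}n_0$ vectors of norm at most $4\Lambda/n_j$. If $n_j\le m$, return their sum. Otherwise form $n_j/2$ pairs $(b,b')$. Group the pairs into at most $n_j/B_j$ blocks, each containing at most
$$B_j=\min\{\lceil m2^{j/2}\rceil,\ n_j/2\}$$
pairs.

Within a block, choose signs $\sigma$ one at a time, so that $\sigma(b-b')$ has nonpositive inner product with the sum of the earlier signed differences. The signed differences in the block then have a sum of norm at most $8\Lambda\sqrt{B_j}/n_j$. Replace each pair by $b+b'+\sigma(b-b')$, which equals $2b$ or $2b'$. This gives the list for round $j+1$.

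Round $j$ costs $O(n_jB_j)$ and changes the sum by at most $8\Lambda/\sqrt{B_j}$. The total cost is $O(nm)$, and the total error is at most
$$8\Lambda\sum_{j:\,n_j>m}\Big(\frac{2^{-j/4}}{\sqrt m}+\sqrt{\frac2{n_j}}\Big)\le\frac{8\Lambda}{\sqrt m}\Big(\frac1{1-2^{-1/4}}+\frac{\sqrt2}{1-2^{-1/2}}\Big)\le\frac{90\Lambda}{\sqrt m}.\qquad∎$$

### A.2. Global estimates

*Proof of Lemma 3.3.* If $|I|=1$, regularity gives $\nu_I\le C/L$. Since $2-2\gamma>1$, we get $m_I\le Cr_\eta/L\le1$ when $c_0$ is small. Thus no unit interval is active. The parent of an active interval is active, by Lemma 3.1(a). The terminal intervals therefore partition $[0,L]$, and the recursion is well defined.

Lemma 3.1(a) and $\gamma<1/2$ also give
$$\sum_Im_I\le Cr_\eta\sum_{n\ge0}2^{-n\theta(1-2\gamma)}\le Cr_\eta.$$
In particular there are $O(r_\eta)$ active or terminal intervals. Step 3, including the computation of $\|z\|$, costs $O(|I|m_I)$ on an active interval $I$. Its total cost is $O(Lr_\eta)$.

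It remains to construct the diagram. Take the endpoints of the terminal intervals as vertices. Join the endpoints of each terminal $I$ by an edge labelled $1+x_I$.

For active $I$, the tensor $\mathbb D_I$ is a sum of $O(m_I)$ atoms of degree two or three. For each such atom, join the endpoints of $I$ by a new chain of edges labelled by its factors. A path across $I$ that uses only edges belonging to subintervals of $I$ either follows one of these chains or passes through the midpoint of $I$. By induction, these paths have total value $\mathbb Z_I$. The diagram has size $O(r_\eta)$. ∎

*Proof of Lemma 3.4.* All intervals in this proof are active or terminal. By induction, $\pi_{\le3}\mathbb Z_I=\mathbb P_I$. We can thus write
$$S_I-\mathbb Z_I=E_I+R_I,\qquad E_I=E_I^2+E_I^3,\qquad E_I^k=x_I^k-z_I^k,$$
where $R_I$ has no components of degree below four.

*Step 1: low degrees.* We claim that
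$$\|E_I^2\|\le C\tau_I,\qquad\|E_I^3\|\le C\tau_I\omega_I^{1/p},\qquad\|E_I^k\|\le\|x_I^k\|\quad(k=2,3). \tag{A.1}$$
For terminal $I$, this follows from Lemma 3.1(b) and $\lambda_I\le\tau_I$.

For active $I$ there are two cases. If $\|z\|\ge2\beta$, then $\|E_I^k\|\le\beta\le\|x_I^k\|$. Otherwise $\|E_I^k\|=\|x_I^k\|\le3\beta$. In both cases (A.1) follows from Lemma 3.1(b) and $\lambda_I/\sqrt{m_I}=\tau_I$.

*Step 2: the induction hypothesis.* We prove by induction on $|I|$ that
$$\|R_I\|_1\le K\tau_I\omega_I^{2/p}. \tag{A.2}$$
The constant $K$ is fixed in Step 4, and no constant $C$ below depends on it. Since $\tau_J\le C\eta$, we can afterwards choose $\eta_0$ so that $K\tau_J\le1$ and $\tau_J\le\lambda_0$ for every $J$.

Assume (A.2) for all $J\subsetneq I$. Then (2.1) and the last bound in (A.1) give
$$\|\pi_{\ge j}S_J\|_1+\|\pi_{\ge j}\mathbb Z_J\|_1\le C\omega_J^{j/p},\qquad j=1,2,\quad J\subsetneq I. \tag{A.3}$$

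*Step 3: the error created on one interval.* For active $J\subseteq I$, we have $R_J=\pi_{\ge4}(S_{J_-}S_{J_+}-\mathbb Z_{J_-}\mathbb Z_{J_+})$. Hence
$$R_J=S_{J_-}R_{J_+}+R_{J_-}\mathbb Z_{J_+}+G_J,\qquad G_J=\pi_{\ge4}\big(S_{J_-}E_{J_+}+E_{J_-}\mathbb Z_{J_+}\big). \tag{A.4}$$
In $G_J$, an error of degree two multiplies terms of degree at least two. An error of degree three multiplies terms of degree at least one. By (A.1), (A.3) and $\tau_{J_\pm}\le\tau_J$,
$$\|G_J\|_1\le C\tau_J\omega_J^{2/p}.$$
For terminal $J$, put $G_J=R_J=\pi_{\ge4}S_J$. The same bound holds by Lemma 3.1(c), because $\lambda_J\le\tau_J\le\lambda_0$.

*Step 4: summation.* Iterating (A.4) expresses $R_I$ as a sum with one term for each $J\subseteq I$. If $J\in\mathcal D_n(I)$, this term is $G_J$ multiplied on the left and right by $n$ factors in all, each of the form $S_{J'}$ or $\mathbb Z_{J'}$.

The intervals $J'$ are the siblings of $J$ and of its ancestors strictly inside $I$, so they do not overlap. By (A.3) and Hölder's inequality, the product of the norms of these factors is at most
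$$\prod_{J'}\big(1+C\omega_{J'}^{1/p}\big)\le\exp(Cn^{1-1/p}).$$
Next, $2/p=1-\theta$ and $\gamma>\theta$. Lemma 3.1(a) and Hölder's inequality therefore give
$$\sum_{J\in\mathcal D_n(I)}\tau_J\omega_J^{2/p}\le\eta\,(2^{-n\theta}\nu_I)^{\gamma-\theta}\sum_{J\in\mathcal D_n(I)}\nu_J^\theta\omega_J^{1-\theta}\le2^{-n\theta(\gamma-\theta)}\,\tau_I\omega_I^{2/p}.$$
This proves (A.2) with
$$K=C\sum_{n\ge0}\exp(Cn^{1-1/p})\,2^{-n\theta(\gamma-\theta)}<\infty.$$
The lemma follows from (A.1) and (A.2) with $I=[0,L]$. ∎

*Proof of Lemma 3.5.* Let $n\ge7$ and $\rho_i=e^{\Delta_i}-\exp_n(\Delta_i)$. Regularity and $p<4$ give
$$\|\rho_i\|_1\le\frac{2\|\Delta_i\|^8}{(n+1)!}\le\frac C{n!\,L^2}.$$
Expand $\prod_i(e^{\Delta_i}-\rho_i)$. In a term with $j$ remainders, the other factors form $j+1$ signatures over subintervals, each bounded by (2.1). Thus
$$\|S(x)-\mathbb F^x\|_1\le C\sum_{j\ge1}\binom Lj\Big(\frac C{n!\,L^2}\Big)^j\le C\big(e^{C/(n!L)}-1\big).$$
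This is at most $c/L$ when $n$ is large enough, independently of $L$. Each factor $\exp_n(\Delta_i)$ is represented by $n+1$ parallel chains, and we join these diagrams in series. ∎

## Appendix B. Proofs of the main results

### B.1. Upper bounds

*Proof of Proposition 4.1.* If $v\ne o$, then $\mathbb A_v-\sum_e\alpha_e\mathbb A_u=\sum_e\mathbb A_ua_e$, and similarly if $v'\ne o'$. Take the inner product of these two identities, and use
$$\langle\mathbb Aa,\mathbb Bb\rangle=\langle\mathbb A,\mathbb B\rangle\langle a,b\rangle,\qquad a,b\in H.$$
This gives (4.1). If exactly one of $v,v'$ is a source, (4.1) is the recursion for the scalar part of the other value. Evaluating (4.1) in topological order costs $O(rr')$. ∎

*Proof of Theorem 4.2(a).* Take $\eta=c\delta$, with $c$ so small that $\eta\le\eta_0$ and the bound of Lemma 3.4 is at most $\delta$. If $r_\eta\le c_0L$, apply Lemmas 3.3 and 3.4. Otherwise $r\asymp L$, and we use the diagram of Lemma 3.5 with error at most $1/L\le\delta$. ∎

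*Proof of the upper bounds in Theorem 4.3.* The Gram matrix of the samples determines $\kappa(x,y)$, so $N=O(L^2)$.

If $d<\infty$, process the samples in order, and maintain a subset that is a basis of their span so far. Evaluate each new sample against itself and against this basis. This determines its projection and its distance from the span, and hence whether it enters the basis. After $O(Ld)$ evaluations we know the coordinates of all samples in an orthonormal system. Thus $N=O(Ld)$.

If $p\ge4$ or $\varepsilon<1/L$, the third term of the minimum is at least $L$, and we are done.

Otherwise $\delta=\sqrt\varepsilon/4\ge1/L$, so Theorem 4.2(a) applies. Since $\varepsilon\ge1/L$, we can fix the constant in Lemma 3.5 so that both fine diagrams have error at most $\delta$ and $|\langle\mathbb F^x,\mathbb F^y\rangle-\kappa(x,y)|\le\varepsilon/2$. Now
$$\widehat\kappa=\langle\mathbb F^x,\mathbb F^y\rangle-\langle\mathbb F^x-\mathbb Z^x,\mathbb F^y-\mathbb Z^y\rangle.$$
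The error is therefore at most $\varepsilon/2+4\delta^2\le\varepsilon$. By Proposition 4.1, the total cost is $O(Lr)=O(L^{3-4/p}/\varepsilon)$. ∎

### B.2. Lower bounds

Let $e_1,e_1',e_2,e_2',\dots$ be orthonormal. The *loop* of side $h$, colour $c$ and sign $\sigma=\pm1$ is the square
$$0\to he_c\to h(e_c+\sigma e_c')\to h\sigma e_c'\to0.$$
Its signature has first level zero and second level $h^2\sigma[e_c,e_c']$. A concatenation of $n$ loops therefore has first level zero and second level
$$h^2\sum_{i=1}^n\sigma_i[e_{c_i},e_{c_i}']. \tag{B.1}$$
Call the concatenation *$m$-separated* if $c_i\ne c_j$ whenever $0<|i-j|<m$. Put $\bar p=\min\{p,4\}$.

**Lemma B.1.** *There is $c_1>0$ with the following property. Let $1\le m\le n$ and $a=h^2n/\sqrt m$. Suppose that $a\le c_1$ and $a\sqrt m\le c_1n^{1-2/\bar p}$. Then every $m$-separated concatenation $x$ of $n$ loops of side $h$ lies in $\mathcal X_{p,M}(4n)$, with a control proportional to $|I|$. Moreover $\|\pi_{\ge3}S(x)\|_1\le Ca^{3/2}$.*

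*Proof.* Rescale time so that each loop takes one unit. Put $b_j=h^2(\sqrt j+j/\sqrt m)$. We first show that, with an absolute constant $C$,
$$\|x_I^k\|\le Cb_j^{k/2},\qquad k\ge1,\quad j=\lceil|I|\rceil. \tag{B.2}$$
Both sides are homogeneous of degree $k$ in $h$. We may thus assume $b_j=1$, and it is enough to prove $\|S_I\|_1\le C$.

Consider a run of $l\le\min\{j,m\}$ consecutive loops, occupying an interval $J$. After dilation by two, the signatures of these loops are $1+g_i$, with $\|g_i\|_1\le Ch^2$. Each $g_i$ is supported on nonempty words in the two letters of its colour.

The $l$ colours are distinct, so ordered products of the $g_i$ over different subsets are orthogonal. Since $h^4l\le1$,
$$\sum_{k\ge1}4^k\|x_J^k\|^2\le(1+Ch^4)^l-1\le Ch^4l.$$
By Cauchy–Schwarz, $\|S_J\|_1\le1+Ch^2\sqrt l$.

The interval $I$ consists of at most $\lceil j/m\rceil$ such runs and at most two partial loops. A partial loop has length at most $4$, so its signature has norm at most $e^4$. Also $h^2\lceil j/m\rceil\sqrt{\min\{j,m\}}\le b_j=1$. Submultiplicativity now gives $\|S_I\|_1\le C$, which proves (B.2).

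Return to the original $h$. Since $1/2\le2/\bar p\le1$, the hypotheses imply
$$b_j=\frac{a\sqrt{mj}}n+\frac{aj}n\le2c_1\Big(\frac jn\Big)^{2/\bar p}.$$
Use (B.2) when $|I|\ge1$. When $|I|<1$, use that the path has length $4h|I|\le4\sqrt{b_1}\,|I|$ on $I$. In both cases
$$\|x_I^k\|\le\big(C\sqrt{c_1}\,(|I|/n)^{1/p}\big)^k.$$
This gives the required control when $c_1$ is small. The last assertion follows from (B.2), because $b_n\le2a$. ∎

Suppose that $d\ge6$ and $L\ge16$. Given $0<a\le c_1$, choose
$$n=\lfloor L/4\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac d6,\ \frac n3,\ \frac{c_1^2n^{2-4/\bar p}}{a^2}\Big\}\Big\rfloor,\qquad h^2=\frac{a\sqrt m}n.$$
Then $m\ge1$, Lemma B.1 applies, and
$$m\ge c\min\{d,\ L,\ L^{2-4/p}a^{-2}\}. \tag{B.3}$$
We use $3m$ colours, which require dimension $6m\le d$. Streams are padded with zero steps to length $L$.

Let $x^\star$ consist of $n$ positive loops whose colours run cyclically through $1,\dots,3m$. Each colour occurs at least $\lfloor n/(3m)\rfloor\ge n/(6m)$ times.

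*Proof of Theorem 4.2(b).* Let $d\ge6$, and take $a=4\delta$ and $x=x^\star$. View the second level (B.1) as an operator on $H$. It has $6m$ singular values that are each at least $h^2n/(6m)=a/(6\sqrt m)$.

If $\dim W\le3m$, every element of $W\otimes W$ has rank at most $3m$. By the Eckart–Young theorem, its distance from (B.1) is at least
$$\sqrt{3m}\cdot\frac a{6\sqrt m}=\frac a{\sqrt{12}}>\delta.$$
Hence $\dim W>3m$, and (B.3) gives the result.

For $d<6$, take a single loop of side $h_0=M^{1/p}/4$. It lies in the class, with the $p$th power of its length as control. For small $\delta_0$ it forces $\dim W\ge1$, which suffices. ∎

*Proof of the lower bound in Theorem 4.3.* Let $d\ge6$, and take $a=3\sqrt\varepsilon$ and $x=x^\star$. Suppose that an algorithm always uses at most $nm/4$ evaluations. We answer its evaluations while building a second stream of $n$ loops.

*The adversary.* Initially the loops of $x$ are *fixed* and those of the second stream are *free*. We maintain a graph on all $2n$ loops. At the start, it joins those loops of the second stream whose indices differ by less than $m$.

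If an evaluation involves a zero sample, or two samples from the same loop, its answer does not depend on colours or signs. If it involves two fixed loops, its answer is already determined. In all other cases we answer $0$ and add an edge between the two loops.

As soon as a free loop has received $m$ added edges, we fix it. We give it sign $+1$ and a colour different from those of its fixed neighbours. Such a colour exists, because the loop has at most $2(m-1)+m<3m$ neighbours. Loops are fixed one at a time.

*Two indistinguishable inputs.* After at most $nm/4$ evaluations, at most $n/2$ loops of the second stream have been fixed. So the set $\mathcal F$ of free loops has at least $n/2$ elements. Colour these one at a time by the same rule.

Every edge had a free endpoint when it was inserted, so the final colouring is proper. Let $y^+$ and $y^-$ be the streams obtained by giving all loops of $\mathcal F$ the sign $+1$ and $-1$, respectively.

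Both streams are $m$-separated, so they lie in $\mathcal X_{p,M}(L)$. Both agree with every answer given, because loops of different colours are orthogonal. The algorithm therefore returns the same number for $(x,y^+)$ and $(x,y^-)$.

However, $\|[e_c,e_c']\|^2=2$. By (B.1) and Lemma B.1,
$$\kappa(x,y^+)-\kappa(x,y^-)\ge4h^4|\mathcal F|\frac n{6m}-Ca^3\ge\frac{a^2}3-Ca^3>2\varepsilon$$
when $\varepsilon_0$ is small. The algorithm fails on one of the two inputs. Thus $N>nm/4$, and (B.3) gives the result.

*Small dimension.* For $2\le d<6$ it suffices to prove $N\ge n/2$. Let $y$ be the single loop of side $h_0$, and run the algorithm with $x\equiv0$.

Fewer than $n/2$ evaluations miss all interior samples of one of the $n$ consecutive four-step blocks of $x$. Inserting the same loop in that block changes no answer. It changes the kernel from $1$ to at least $1+2h_0^4$, a contradiction if $\varepsilon_0<h_0^4$. ∎

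## Appendix C. Randomised algorithms

### C.1. Proof of Theorem 5.1(a)

We use the matrix Bernstein inequality [21, Thm. 1.4]. Let $X_i$ be independent centred symmetric matrices of order at most $L$, with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le L\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

Let $x$ be regular. For a large constant $K$, put
$$h=C_0L^{-1/p},\qquad\phi=\frac{Kh\sqrt{\log L}}\varepsilon,\qquad\sigma=\frac{30h^2\log L}\phi.$$
We aim for $O(\phi L^2)$ evaluations, so we may assume $\phi<1$. Let $\xi_i,\xi_i'$, for $1\le i\le L$, be independent Bernoulli variables of mean $\phi$.

*Projection.* Let $P$ be the orthogonal projection onto the span of the $\Delta_i$ with $\xi_i=1$, and put $q_i=\Delta_i-P\Delta_i$. On the span of all the increments of $x$, define
$$\Sigma=\sum_i\Delta_i\Delta_i^\top,\qquad b_i=(\Sigma+\sigma)^{-1/2}\Delta_i,\qquad X_i=(1-\xi_i/\phi)\,b_ib_i^\top.$$
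Bernstein's inequality applies with $R=v=h^2/(\sigma\phi)=1/(30\log L)$ and $t=1/2$. With probability at least $1-L^{-2}$, it gives
$$\Sigma-\phi^{-1}\sum_i\xi_i\Delta_i\Delta_i^\top\preceq\tfrac12(\Sigma+\sigma).$$
On the kernel of $P$, the quadratic form of $\Sigma$ is then bounded by $\sigma$. Consequently
$$\sum_i\langle q_i,u\rangle^2\le\sigma\|u\|^2\qquad\text{for all }u\in H. \tag{C.1}$$
From now on we condition on a value of $\xi$ for which this holds.

*The estimator.* Put $\zeta_i=\xi_i'/\phi-1$, and define
$$D_i=e^{\Delta_i}-e^{P\Delta_i}=\int_0^1e^{t\Delta_i}\,q_i\,e^{(1-t)P\Delta_i}\,dt,\qquad\widehat S=\prod_i\big(e^{\Delta_i}+\zeta_iD_i\big).$$
We return $\langle\widehat S,S(y)\rangle$.

If $\xi_i'=0$, the $i$th factor equals $e^{P\Delta_i}$. The estimator is therefore determined by the inner products between the increments selected by $\xi$ or $\xi'$ and all increments of both streams. We abort if more than $20\phi L$ increments are selected. By Markov's inequality this has unconditional probability at most $1/10$. The cost is $O(\phi L^2)$ evaluations.

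*The error.* Expanding the product gives
$$\widehat S-S(x)=\sum_{U\ne\emptyset}\zeta_U\Pi_U,\qquad\zeta_U=\prod_{i\in U}\zeta_i,$$
where $\Pi_U$ has the factor $D_i$ at each $i\in U$ and $e^{\Delta_i}$ elsewhere. The variables $\zeta_U$ are orthogonal, and $\mathbb E\zeta_U^2\le\phi^{-|U|}$.

Let $U=\{i_1<\dots<i_j\}$. Then $\Pi_U$ is an average of products $\mathbb A_0q_{i_1}\mathbb A_1\cdots q_{i_j}\mathbb A_j$, with $\|\mathbb A_l\|_1\le C$ by (2.1).

Write $y^k$ for level $k$ of $S(y)$. For $J\subset\{1,\dots,k\}$ with $|J|=j$, let $y^k[J,U]$ be the contraction of $y^k$ with $q_{i_1},\dots,q_{i_j}$ in the positions $J$. Then
$$|\langle\Pi_U,S(y)\rangle|\le C^{j+1}\sum_k\sum_{|J|=j}\|y^k[J,U]\|.$$
Applying (C.1) in each position of $J$ gives $\sum_{|U|=j}\|y^k[J,U]\|^2\le\sigma^j\|y^k\|^2$. By Minkowski's inequality and (2.1),
$$\sum_{|U|=j}\langle\Pi_U,S(y)\rangle^2\le C^{2j+2}\sigma^j\Big(\sum_k2^k\|y^k\|\Big)^2\le(C'\sigma)^j.$$
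The mean squared error is thus at most $\sum_{j\ge1}(C'\sigma/\phi)^j$. Since $\sigma/\phi=30\varepsilon^2/K^2$, this is at most $\varepsilon^2/10$ for large $K$. The total failure probability is at most $L^{-2}+1/10+1/10<1/3$. ∎

### C.2. Proof of Theorem 5.1(b)

Put $n=\lfloor p\rfloor$. We use two classical facts.

* *Chow's theorem* [9, Thm. 7.28]. There is a polygon in $\mathbb R^2$ whose signature agrees with $\exp([e_1,e_2])$ up to degree $n$. It is necessarily closed, and we base it at $0$.
* *Suzuki's formula* [18]. There is an integer $A$, depending only on $n$, with the following property. For every $b$, with $B=Ab$, there are indices $i_j$ and reals $|c_j|\le1$ such that $\prod_{j=1}^Be^{c_jX_{i_j}}$ agrees with $e^{X_1+\dots+X_b}$ up to degree $n$ in the noncommuting variables $X_i$.

Put $\rho=B^{-2/p}$ and $q=\lceil2\rho^{-2}\rceil$. Since $p>4$, we can fix $b$ so large that
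$$q\le b,\qquad\rho b\ge2,\qquad\frac{\log(b^2/q)}{\log B}>\mu. \tag{C.2}$$
Constants may now also depend on $b$.

*Step 1: a tree of vectors.* Let $w$ range over words of length at most $m$ in the alphabet $\mathbb Z/b\mathbb Z$. Take orthonormal vectors $e_*$ and $e_w$. Define
$$u_\emptyset=e_\emptyset,\qquad u_{wi}=\frac{u_w}b+\rho^{|w|+1}\Big(e_{wi}-\frac1b\sum_je_{wj}\Big).$$
Then $\sum_iu_{wi}=u_w$, and $\|u_w\|\le2\rho^{|w|}$ by induction. Call the words of length $m$ *leaves*.

Given real numbers $\xi_w$ on the leaves, extend them to shorter words by averaging over children. Put $s_l^2=\sum_{|wi|=l}(\xi_{wi}-\xi_w)^2$. The identity
$$\sum_i\xi_{wi}u_{wi}=\xi_wu_w+\rho^{|w|+1}\sum_i(\xi_{wi}-\xi_w)e_{wi}$$
gives $\|\sum_{|w|=m}\xi_wu_w\|^2=\xi_\emptyset^2+\sum_{l\ge1}\rho^{2l}s_l^2$.

Let $T$ be a translate of $\{1,\dots,q\}^m$ in $(\mathbb Z/b\mathbb Z)^m$. A prefix of length $l$ is shared by at most a fraction $q^{-l}$ of $T$. Write each $\xi_w$ as a telescoping sum along its prefixes. Minkowski's inequality, Cauchy–Schwarz and $q\rho^2\ge2$ then give
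$$\Big(q^{-m}\sum_{w\in T}\xi_w^2\Big)^{1/2}\le|\xi_\emptyset|+\sum_{l\ge1}q^{-l/2}s_l\le\sqrt2\,\Big\|\sum_{|w|=m}\xi_wu_w\Big\|. \tag{C.3}$$

*Step 2: a rough stream.* For $|c|\le1$ we define closed polygons $\Gamma(w,c)$. If $w$ is a leaf, take the image of Chow's polygon under
$$e_1\mapsto\rho^{m/2}e_*,\qquad e_2\mapsto c\rho^{-m/2}u_w.$$
Its length is $O(\rho^{m/2})$. If $w$ is not a leaf, concatenate $\Gamma(wi_j,cc_j)$ for $j=1,\dots,B$. By induction and Suzuki's formula, the signature of $\Gamma(w,c)$ agrees with $\exp(c[e_*,u_w])$ up to degree $n$.

The polygon $\Gamma(\emptyset,1)$ has a constant multiple of $B^m$ steps. Choose $m$ maximal so that this number is at most $L$.

To bound its rough path norm, rescale time to $[0,1]$. On a $B$-adic interval of length $B^{-l}$ with $l\le m$, level $k\le n$ of the signature has norm at most $(2B^{-l/p})^k$.

Any interval $I$ splits into such intervals, with at most $2B$ of each length $B^{-l}\le|I|$, and at most two pieces of leaf polygons. The speed of the path is $O(B^{m(1-1/p)})$, so each of the last two pieces has length $O(|I|^{1/p})$.

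By Chen's identity, if consecutive pieces have level $k$ bounded by $\beta_i^k$ for all $k\le n$, then their concatenation has level $k$ bounded by $(\sum_i\beta_i)^k$. Level $k\le n$ on $I$ is therefore at most $(C|I|^{1/p})^k$.

For a small constant $a>0$, the stream $x=a\Gamma(\emptyset,1)$, padded with zero steps, thus lies in $\mathcal X_{p,M}(L)$. Its first level is zero and its second level is $a^2[e_*,u_\emptyset]$. By (2.1), $\|\pi_{\ge3}S(x)\|_1\le Ca^3$. Each sample of $x$ is a fixed linear combination of $e_*$ and a single leaf vector.

*Step 3: a hidden correlation.* Let $K$ be the Gram matrix of the leaf vectors. Choose $t,t'$ independently and uniformly in $(\mathbb Z/b\mathbb Z)^m$. Define a matrix $G$ by
$$G_{z+t,\,z+t'}=\tfrac12q^{-m}\qquad\text{for }z\in\{1,\dots,q\}^m,$$
with all other entries zero. By (C.3) and Cauchy–Schwarz,
$$|\xi^\top G\xi'|\le(\xi^\top K\xi)^{1/2}(\xi'^\top K\xi')^{1/2}.$$
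Hence $\begin{pmatrix}K&G\\G^\top&K\end{pmatrix}$ is positive semidefinite. It is the Gram matrix of two families of leaf vectors, which we take orthogonal to $e_*$. Build $x$ and $y$ from these families as in Step 2. The *null input* is built in the same way with $G=0$. In either case,
$$\kappa(x,y)=1+2a^4\sum_{w,w'}G_{w,w'}+O(a^6).$$
The sum is $0$ for the null input and $1/2$ otherwise. Fix $a$ so small that the two kernels differ by at least $a^4/2$, and put $\varepsilon_1=a^4/5$.

An evaluation depends on at most one entry of $G$, and each entry is nonzero with probability $(q/b^2)^m$. Run an algorithm that makes at most $Q$ evaluations on the null input and on the random input, using the same internal randomness. The two runs differ with probability at most $Q(q/b^2)^m$.

If the algorithm has accuracy $\varepsilon\le\varepsilon_1$, both runs succeed with probability at least $1/3$, and they must then differ. Therefore
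$$Q\ge\tfrac13(b^2/q)^m\ge cL^{\log(b^2/q)/\log B}.$$
By (C.2), this is at least $L^\mu$ for all sufficiently large $L$. ∎
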